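# Strategic Coefficient Tying

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator whose payment model is being gamed can force several features to share one coefficient and then rerun ordinary least squares. Medicare uses this lever. Kaur et al. (2026) view it as a form of regularization and analyze ridge regression in its place. We ask what the equality constraints themselves can achieve. For every diagonal manipulation cost matrix, we determine exactly the worst-case ratio between the excess strategic error of the best tied least squares fit and that of the best coefficient vector. With $d$ equally manipulable features, this ratio is $(\frac14+o(1))\ln^2 d$, against $d^2+O(1)$ when features can only be dropped. With two cost levels it stays $O(\log^2 d)$, while feature selection with optimally tuned ridge can lose a factor of order $d^2$. A polynomial-time algorithm attains our guarantee, and improving the constant $\frac14$ is NP-hard. For fixed designs, the guarantee holds up to a constant even when the ties and the coefficients are estimated from the same finite sample.

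## 1 Introduction

Payment formulas that depend on reported features reward those who inflate their reports. In Medicare Advantage, for example, an insurer is paid more when it records more diagnoses. The agencies that run such formulas can seldom replace their regression pipeline, so they adjust it in coarse ways. Kaur et al. (2026) formalize this problem and study two adjustments: dropping features and adding a ridge penalty.

Their motivating example for the second adjustment is not a penalty. The Centers for Medicare & Medicaid Services (CMS) required diabetes with and without complications to receive the *same coefficient*. We call this *tying*. It amounts to replacing a group of features by their sum before running least squares. A tie has no tuning parameter and need not make any coefficient smaller, so results about ridge do not describe it. This leads to our question:

> *How close to the best strategic predictor can least squares come, if the decision maker may only drop features and tie coefficients?*

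### 1.1 Our contributions

We measure a lever by its *price*: the worst-case ratio, over all data distributions, between the excess strategic error it achieves and that of the best coefficient vector.

**Theoretical results.** Suppose ties are permitted within given families of features. We find the exact price for every choice of families and every diagonal cost matrix (Corollary 1). Unrestricted ties reduce the price from quadratic in $d$ to squared-logarithmic when costs are equal. For an arbitrary graph of permitted ties, the price is the squared independence number, up to a squared logarithm (Theorems 1 and 2).

**Policy implications.** Tying and ridge are not interchangeable. Two features that are nearly impossible to manipulate can make a common ridge penalty useless, yet they barely affect the price of tying (Proposition 1). Ties between adjacent severity levels alone leave the price quadratic.

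**Algorithmic and statistical results.** At most $d+1$ order-constrained regressions find ties that meet our bound (Theorem 3). With equal costs, no polynomial-time algorithm has a better leading constant unless P = NP, even when compared only with the best set of ties (Theorem 4). The merged features can also be chosen to be well conditioned, which gives a finite-sample guarantee without sample splitting (Theorem 5 and Corollary 2).

### 1.2 Related work

**Strategic classification.** The model descends from Hardt et al. (2016) and Björkegren et al. (2020). The closest work is Kaur et al. (2026), whose objective and benchmark we adopt. They prove additive, instance-dependent bounds for support-restricted ridge and give a local search method. They do not analyze ties.

**Policy.** Constrained regression has been studied empirically in risk adjustment by van Kleef et al. (2015) and McGuire et al. (2020). We supply worst-case guarantees for one class of constraints.

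**Feature grouping and ridge.** Several estimators cluster coefficients, usually to exploit true coefficients that are sparse or clustered (Bondell and Reich, 2008; Ke et al., 2015; Figueiredo and Nowak, 2016). We assume no such structure. Least squares is known to compete with ridge after a rotation to principal components (Dhillon et al., 2013), or asymptotically after averaging over feature subsets (LeJeune et al., 2020). Here we use one regression on plain sums of the original features.

**Techniques.** Our chain weights are those of the Lovász extension of a square-root set function (Lovász, 1983; Bach, 2010). For equal costs, the same weights and the factor $\frac14\ln d$ appear in the covering of the sphere by ternary vectors (He et al., 2023, Proposition 2.6). Bounds of the form "independence number times a logarithm" also arise for feedback graphs (Alon et al., 2015).

Algorithm 1 combines the usual proof of Carathéodory's theorem with sign-constrained refitting (Brinkmann et al., 2017; Chzhen et al., 2019). The walk in Theorem 5 is in the spirit of Beck and Fiala (1981). The order $d^2$ for dropping alone parallels the factor $d+1$ in volume sampling (Dereziński and Warmuth, 2018).

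## 2 Model and Preliminaries

We use the model of Kaur et al. (2026). The features $X\in\mathbb R^d$ and the outcome are centered. The covariance of $X$ is $\Sigma\succ0$, and the best linear predictor has coefficients $\theta^*$. Write $\|u\|_A^2=u^\top Au$ and $u(S)=\sum_{i\in S}u_i$.

**Best response.** Facing coefficients $\theta$, an organization shifts its reports by the vector $a$ that maximizes $\theta^\top a-\frac12a^\top Ha$. This shift is $K\theta$, where $K=H^{-1}$. Except in Remark 1, we assume $K=\operatorname{diag}(k_1,\dots,k_d)\succ0$.

**Objective.** A regression fitted to unmanipulated data has intercept zero. Its strategic mean squared error exceeds the strategic optimum $\mathrm{OPT}$, which is the residual variance, by
$$F(\theta)=P(\theta)+Q(\theta)^2,\qquad P(\theta)=\|\theta-\theta^*\|_\Sigma^2,\qquad Q(\theta)=\|\theta\|_K^2 .$$
Our benchmark is $F^\star=\min_\theta F(\theta)$. This is the irreducible gap $\widetilde{\mathrm{OPT}}-\mathrm{OPT}$ of Kaur et al.

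### 2.1 Policy levers: Dropping and tying

A graph $G$ on $[d]$ lists the pairs that may be tied. Its *restrictions* are the linear functionals $\theta_i$, for $i\in[d]$, and $\theta_i-\theta_j$, for edges $ij$.

A *pattern* is the subspace $L$ obtained by setting some restrictions to zero. Equivalently, $L$ is spanned by the indicators $\mathbf 1_S$ of disjoint connected sets $S$, called *groups*. Features outside all groups are dropped. The tied least squares fit is $\theta^{\rm LS}(L)=\arg\min_{\theta\in L}P(\theta)$, and the price is
$$\rho(G,k)=\sup_{\Sigma\succ0,\ \theta^*\ne0}\ \frac{\min_L F(\theta^{\rm LS}(L))}{F^\star}.$$

Define $\rho^{\rm OR}(G,k)$ in the same way, with the numerator replaced by the infimum of $F$ over the ridge fits $\arg\min_{\theta\in L}\{P(\theta)+\lambda\|\theta\|_2^2\}$, for all patterns $L$ and all $\lambda\ge0$. When $G$ has no edges, these are exactly the estimators of Kaur et al.

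## 3 Theoretical Results

A *chain* is a sequence $i_1,\dots,i_n$ of distinct features. Put $s_0=0$ and $s_j=k_{i_1}+\dots+k_{i_j}$. The chain has *weights* $w_{i_j}=\sqrt{s_j}-\sqrt{s_{j-1}}$ and *value* $\sum_j w_{i_j}^2/k_{i_j}$.

For $B\subseteq[d]$, let $\Lambda_m(B)$ be the largest total value of at most $m$ disjoint chains in $B$. Write $\Lambda_m=\Lambda_m([d])$. Finally, define the increasing function
$$\phi(\Lambda)=\Big(\min_{0\le u\le1}\big\{(1-u)^2+u^4/\Lambda^2\big\}\Big)^{-1}.$$

**Lemma 1 (Size of these quantities).** Let $R=\sum_ik_i/\min_ik_i$.

1. $\Lambda^2\le\phi(\Lambda)\le\Lambda^2+4$.
2. $\Lambda_m\le m\big(1+\frac14\ln(R/m)\big)$ for $m\le2d$.
3. If all $k_i$ are equal, then $\Lambda_2=\frac12\ln d+O(1)$.
4. $\Lambda_m(A\cup B)\le\Lambda_m(A)+\Lambda_m(B)$ for disjoint $A,B$.

### 3.1 Lower bound on the price

**Theorem 1 (Lower bound).** Let $B_1,\dots,B_r$ be disjoint nonempty sets of features, with no edge of $G$ joining two different sets. Then
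$$\rho(G,k)\ge\phi\Big(\sum_{l}\Lambda_2(B_l)\Big).$$

*Proof sketch.* We make the features nearly collinear, so that any fit with two free coefficients explodes. The decision maker is left with one group. The loadings on the common factor are signed chain weights, and no single group aligns well with them. See Appendix A.

### 3.2 Upper bound on the price

Let $\alpha$ be the independence number of $G$, and let $\alpha(B)$ be that of a connected component $B$. Define
$$\Lambda_G=\sum_{\text{components }B}\Lambda_{2\alpha(B)}(B)\ \le\ \Lambda_{2\alpha}.$$

**Theorem 2 (Upper bound).** For every $G$ and $k$, we have $\rho(G,k)\le\phi(\Lambda_G)$.

For $\beta\in\mathbb R^d$, let $L(\beta)$ be the pattern defined by all restrictions that vanish at $\beta$. Let
$$\mathcal C(\beta)=\{\theta\in L(\beta): h(\beta)h(\theta)\ge0\text{ for every restriction }h\}.$$
This cone contains the vectors that weakly share the signs of $\beta$ and its ordering along edges.

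*Proof sketch.* Let $\beta$ minimize $F$. On $\mathcal C(\beta)$, the norm $\|\cdot\|_K$ lies below a linear function whose value at $\beta$ is at most $\sqrt{\Lambda_G}\|\beta\|_K$. We peel tied least squares fits off $\beta$ one at a time, staying inside the cone. Neither their residuals nor their values under the linear function can cancel. So if all the fits were poor, $\beta$ would be poor too. The full statement is Theorem 3.

When $G$ is a union of cliques, the two bounds coincide.

**Corollary 1 (Exact price).** If the features are partitioned into families $B_1,\dots,B_r$, and ties are permitted exactly within families, then
$$\rho(G,k)=\phi\Big(\sum_l\Lambda_2(B_l)\Big).$$

For a general graph, apply Theorem 1 to the singletons of a maximum independent set. With Theorem 2 and Lemma 1, this gives
$$\alpha^2\le\rho(G,k)\le\alpha^2\Big(2+\tfrac12\ln\tfrac{R}{2\alpha}\Big)^2+4. \tag{1}$$

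**Example 1 (No ties and all ties).** Dropping alone has price $\phi(d)\in[d^2,d^2+4]$, whatever the costs. With all ties permitted and equal costs, the price is $(\frac14+o(1))\ln^2d$. With all ties permitted and $\ell$ distinct cost levels, it is $O(\ell^2\log^2d)$ by Lemma 1(4), however far apart the levels are.

## 4 Policy Implications for Coefficient Tying

**Ridge is not a proxy for tying.** With equal costs, ridge attains $F^\star$ (Kaur et al., 2026, Example 1), whereas tying can lose a squared logarithm. But ridge applies one penalty to every feature, and a few features can force that penalty to zero.

**Proposition 1 (Two features can disable ridge).** Let $k=(k',\mu,\mu)$, and let $G'$ be the graph induced on the first $d-2$ features. Then
$$\liminf_{\mu\to0}\rho^{\rm OR}(G,k)\ge\rho(G',k').$$

Take $k'=(1,\dots,1)$, which gives an instance of the two-level cost model of Kaur et al. As $\mu\to0$, the prices are as follows. The last column uses the number of conditions in the CMS model.

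| Levers | Price | $d=115$ |
|---|---|---|
| Dropping and ridge | $(1+o(1))\,d^2$ | at least $12{,}769$ |
| Dropping and unrestricted ties | $(\frac14+o(1))\ln^2d$ | at most $41$ |
| Dropping, unrestricted ties and ridge | $(\frac14+o(1))\ln^2d$ | at most $41$ |

**The guarantee depends on the number of families.** With equal costs and $r$ families of equal size, the price is $r^2(\frac12\ln(d/r)+O(1))^2$. If only adjacent severity levels may be tied, then $G$ is a union of paths and (1) gives a price of at least $d^2/4$. A strong worst-case guarantee therefore requires permission to tie diagnoses across many clinical families.

**It suffices to tie features with neighboring ideal coefficients.** When all ties are permitted, every vector in $\mathcal C(\beta)$ is ordered like $\beta$. Each group produced by our proof is thus an interval in the ranking of features by their strategically optimal coefficients. Its members need not be correlated or equally manipulable.

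## 5 Computing a Near-Optimal Pattern

**Algorithm 1 (Pattern design by peeling).** The input is a vector $\beta$.

1. Compute $\theta=\arg\min_{\eta\in\mathcal C(\beta)}P(\eta)$ and record it.
2. If $\beta-\theta\in\mathcal C(\beta)$, go to step 4.
3. Let $t$ be largest such that $\theta+t(\beta-\theta)\in\mathcal C(\beta)$. Replace $\beta$ by this point and return to step 1.
4. Output $L(\theta)$ for the recorded $\theta$ with the smallest $F(\theta)$.

**Theorem 3 (Guarantee for peeling).** For every input $\beta$, Algorithm 1 stops within $d+1$ rounds, and its output satisfies
$$F(\theta^{\rm LS}(L))\le\phi(\Lambda_G)\,F(\beta).$$
On rational inputs it runs in polynomial time.

Since $F$ is convex, a rational $\beta$ with $F(\beta)\le(1+1/d)F^\star$ can be found in polynomial time. With equal costs and unrestricted ties, we obtain the ratio $(\frac14+o(1))\ln^2d$ relative to $F^\star$, and hence relative to the best pattern. The weaker benchmark does not allow a better ratio.

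**Theorem 4 (Matching hardness).** Let $H=I$ and let $G$ be complete. For every fixed $\delta\in(0,\frac14)$, it is NP-hard to approximate $\min_LF(\theta^{\rm LS}(L))$ within a factor $(\frac14-\delta)\ln^2d$.

*Proof sketch.* We modify the construction of Theorem 1 so that several groups can coexist without exploding only if each encodes a solution of a Subset Sum instance. See Appendix C.

**Remark 1 (Interacting costs).** Let $K\succ0$ have nonnegative entries, as in the case study of Kaur et al., and let $G$ be complete. Then Theorem 3 holds for every $\beta\ge0$, with $\Lambda_G$ replaced by $1+\frac14\ln(\mathbf 1^\top K\mathbf 1/\min_iK_{ii})$.

## 6 Robustness to Estimation Error

A pattern with a good population fit might have nearly collinear group sums. Sampling noise would then create large coefficients that are easy to game. This can always be avoided.

**Theorem 5 (Well-conditioned patterns).** For every $\Sigma\succeq0$, $\beta\in\mathbb R^d$ and $\lambda>0$, there are a pattern $L$ and a vector $\theta\in L$ such that
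$$\|u\|_\Sigma^2\ge\lambda Q(u)\ \text{ for all }u\in L,\qquad \|\theta-\beta\|_\Sigma^2+\lambda Q(\theta)\le4\Lambda_G\,\lambda Q(\beta).$$
They can be found with at most $d+1$ eigenvector computations.

Now consider a fixed design $\mathbf X\in\mathbb R^{n\times d}$ with $\Sigma=\mathbf X^\top\mathbf X/n$, possibly singular. Let $\mathbf y=\mathbf X\theta^*+\zeta$, where $\zeta$ has mean zero and covariance $\sigma^2I$. Set
$$\Phi_\lambda=P+\lambda Q,\qquad \Sigma_\lambda=\Sigma+\lambda K,\qquad d_\lambda=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1}).$$
Apply Theorem 5 to the generalized ridge estimate $\hat\beta=\Sigma_\lambda^{-1}\mathbf X^\top\mathbf y/n$. Let $\hat\theta$ be the ordinary least squares fit on the resulting pattern, computed from the same data.

**Corollary 2 (Finite-sample guarantee).** For every realization of the noise,
$$\Phi_\lambda(\hat\theta)\le28\Lambda_G\,\Phi_\lambda(\hat\beta).$$
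Moreover, $\mathbb E\,\Phi_\lambda(\hat\beta)=\min\Phi_\lambda+\sigma^2d_\lambda/n$. If $\lambda=\sqrt{F^\star}>0$ and $n\ge\sigma^2d_\lambda/(\delta F^\star)$, then $F(\hat\theta)\le C\Lambda_G^2F^\star$ with probability at least $1-\delta$, for an absolute constant $C$.

The required sample size depends on the effective dimension $d_\lambda$. There is no additional term for choosing among exponentially many patterns.

## 7 Discussion

Unrestricted ties let plain least squares come within a squared logarithm of the best coefficient vector on every distribution. Feature selection with ridge has no such guarantee.

Our comparisons are worst-case. The lower bounds use nearly collinear features, and we have not evaluated the algorithms on payment data. We assume known costs, and the last claim of Corollary 2 uses an oracle choice of $\lambda$. It remains open to close the logarithmic gap in (1) for graphs that are not unions of cliques, and to find the price for general non-diagonal costs.

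## A Theoretical Details and Proofs for Section 3

### A.1 Proof of Lemma 1

(1) Taking $u=1$ gives $\phi(\Lambda)\ge\Lambda^2$. For the other bound, Cauchy–Schwarz gives
$$\big((1-u)^2+u^4/\Lambda^2\big)(4+\Lambda^2)\ge(2-2u+u^2)^2\ge1.$$

(2) The first term in the value of a chain is $1$. For $j\ge2$, the $j$th term is
$$\frac{k_{i_j}}{(\sqrt{s_j}+\sqrt{s_{j-1}})^2}=\tanh\Big(\frac14\ln\frac{s_j}{s_{j-1}}\Big)\le\frac14\ln\frac{s_j}{s_{j-1}}. \tag{2}$$
So the value is at most $1+\frac14\ln(s_n/s_1)$. By concavity, $m'$ disjoint nonempty chains have total value at most $m'(1+\frac14\ln(R/m'))$. This expression increases in $m'$ for $m'\le 2d\le 2R$.

(3) With equal costs, the $j$th term is at least $1/(4j)$. Use two chains of length $\lfloor d/2\rfloor$, together with part 2.

(4) By the left side of (2), deleting features from a chain can only increase the remaining terms. Split each chain into its parts in $A$ and in $B$. ∎

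### A.2 Nearly collinear designs

**Lemma A.1.** Fix a subspace $W$, a nonzero $x\in W$, and $g\in\mathbb R^d$. Let $V=W\cap x^\perp$ and $\mathcal A=\{\theta\in W:x^\top\theta=1\}$. Writing $\Pi$ for orthogonal projection, set
$$\Sigma=\varepsilon^{-1}\Pi_{W^\perp}+xx^\top+\varepsilon^3I,\qquad \theta^*=x/\|x\|_2^2+\varepsilon^{-1}\Pi_Vg .$$
As $\varepsilon\downarrow0$, we have $P(\theta)\to(1-x^\top\theta)^2$ for each fixed $\theta\in W$. For each subspace $L$, the fit $\theta_\varepsilon=\theta^{\rm LS}(L)$ satisfies:

- (a) If $L\cap\mathcal A=\emptyset$, then $\liminf F(\theta_\varepsilon)\ge1$.
- (b) If $g\not\perp L\cap V$, then $F(\theta_\varepsilon)\to\infty$.
- (c) Otherwise, $F(\theta_\varepsilon)\to Q(v)^2$, where $v$ is the point of $L\cap\mathcal A$ with least Euclidean norm.

*Proof.* The first claim follows from
$$P(\theta)=\varepsilon^{-1}\|\Pi_{W^\perp}\theta\|_2^2+(1-x^\top\theta)^2+\varepsilon^3\|\theta-\theta^*\|_2^2 .$$
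Since $P(\theta_\varepsilon)\le P(0)\to1$, we have $\Pi_{W^\perp}\theta_\varepsilon\to0$. The map $\Pi_{W^\perp}$ is injective on the orthogonal complement of $L\cap W$ in $L$. Hence $\operatorname{dist}(\theta_\varepsilon,L\cap W)\to0$. In case (a), $x\perp L\cap W$, so $x^\top\theta_\varepsilon\to0$ and $\liminf P(\theta_\varepsilon)\ge1$.

For $u\in L\cap V$ we have $\Sigma u=\varepsilon^3u$. The normal equations therefore give $u^\top\theta_\varepsilon=u^\top\theta^*=u^\top g/\varepsilon$. This proves (b).

In case (c), the same identity shows that $\theta_\varepsilon-v$ lies in the orthogonal complement of $L\cap V$ in $L$, where $\Pi_{V^\perp}$ is injective. Also $P(\theta_\varepsilon)\le P(v)\to0$, which gives $\Pi_{V^\perp}(\theta_\varepsilon-v)\to0$. Thus $\theta_\varepsilon\to v$ and $F(\theta_\varepsilon)\to Q(v)^2$. ∎

### A.3 Proof of Theorem 1

In each $B_l$, take at most two chains attaining $\Lambda_2(B_l)$. Set $x_i=w_i$ on the first chain, $x_i=-w_i$ on the second, and $x_i=0$ off all chains. Then $x^\top K^{-1}x=\Lambda:=\sum_l\Lambda_2(B_l)$.

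By concavity of the square root, deleting features from a chain can only increase the remaining weights. The weights of the members of a set $S$ in one chain therefore sum to at most $\sqrt{k(S)}$. Hence
$$|x(S)|\le\sqrt{k(S)}\qquad\text{for all }S\subseteq B_l. \tag{3}$$

Let $W$ consist of the vectors supported on $\bigcup_lB_l$. Choose $g$ so that it is not orthogonal to any of the finitely many nonzero subspaces $L\cap V$, where $L$ is a pattern. Apply Lemma A.1.

In case (c) we must have $L\cap V=\{0\}$, so $L\cap W$ is a line. It is spanned by $\mathbf 1_S$ for a group $S\subseteq\bigcup_lB_l$. Since $S$ is connected, it lies in a single $B_l$. Thus $v=\mathbf 1_S/x(S)$, and (3) gives $Q(v)\ge1$. Combining the three cases,
$$\liminf_{\varepsilon\to0}\ \min_LF(\theta^{\rm LS}(L))\ge1.$$

On the other hand, $\theta=uK^{-1}x/\Lambda$ lies in $W$, and $F(\theta)\to(1-u)^2+u^4/\Lambda^2$. Optimizing over $u$ gives $\limsup F^\star\le1/\phi(\Lambda)$. ∎

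### A.4 A linear majorant and the proof of Theorem 2

Two facts follow from the definitions. First, $\beta$ is interior to $\mathcal C(\beta)$ relative to $L(\beta)$. Second, if $\theta\in\mathcal C(\beta)$, then $L(\theta)\subseteq L(\beta)$ and $\mathcal C(\theta)\subseteq\mathcal C(\beta)$.

**Lemma A.2.** For every $\beta$ there is a linear function $J$ with $\|\theta\|_K\le J(\theta)$ on $\mathcal C(\beta)$ and $J(\beta)^2\le\Lambda_GQ(\beta)$.

*Proof.* Fix a component $B$ and a sign. List the features of $B$ on which $\beta$ has that sign, in nonincreasing order of $|\beta_i|$. Orient the edges among them from earlier to later.

Reachability is a partial order whose antichains are independent in $G$. Dilworth's theorem (1950) states that a finite partial order can be partitioned into as many totally ordered sets as its largest antichain has elements. So these features split into at most $\alpha(B)$ chains. Along each chain, $|\theta_i|$ is nonincreasing for every $\theta\in\mathcal C(\beta)$.

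Do this for both signs and all components. With the resulting chain weights, define $J(\theta)=\sum_{\beta_i\neq0}\operatorname{sign}(\beta_i)w_i\theta_i$. Cauchy–Schwarz gives $J(\beta)^2\le\Lambda_GQ(\beta)$.

A vector $\theta\in\mathcal C(\beta)$ vanishes off the chains. On a chain $i_1,\dots,i_n$ it equals
$$\pm\sum_{j}\big(|\theta_{i_j}|-|\theta_{i_{j+1}}|\big)\mathbf 1_{\{i_1,\dots,i_j\}},\qquad \theta_{i_{n+1}}:=0 .$$
The $K$-norm of this vector is at most $\sum_j(|\theta_{i_j}|-|\theta_{i_{j+1}}|)\sqrt{s_j}=\sum_jw_{i_j}|\theta_{i_j}|$. Summing over chains gives $\|\theta\|_K\le J(\theta)$. ∎

Theorem 2 is Theorem 3 applied to the minimizer of $F$. We derive Theorem 3 from Lemma A.2 in Appendix C.1.

## B Theoretical Details and Proofs for Section 4

*Proof of Proposition 1.* Fix an instance on the first $d-2$ features, with objective $F'$ and minimizer $\beta'$. Write $\mu=T^{-3}$. Add two unit-variance features, uncorrelated with the others, with mutual correlation $1-1/T$ and true coefficients $(T,-T)$. The smallest eigenvalue of their covariance is $1/T$, with eigenvector $(1,-1)$. Evaluating $F$ at $(\beta',T,-T)$ gives $\limsup_{T\to\infty}F^\star\le F'(\beta')$.

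Take any sequence of ridge fits with $T\to\infty$ and $F$ bounded. Pass to a subsequence with a fixed pattern. The first $d-2$ coefficients are bounded, and the last two equal $(T,-T)+O(\sqrt T)$. So each new feature forms its own group, and the other groups form a pattern $L'$ of $G'$.

The ridge problem now separates, and the last two coefficients are $(T,-T)/(1+\lambda T)$. This forces $\lambda\to0$. The remaining coefficients converge to $\theta^{\rm LS}(L')$, so $\liminf F\ge F'(\theta^{\rm LS}(L'))$. Taking the supremum over the original instances proves the claim. ∎

## C Theoretical Details and Proofs for Section 5

### C.1 Proof of Theorem 3

**Validity and running time.** Each recorded $\theta$ minimizes $P$ on $\mathcal C(\theta)$, which is a neighborhood of $\theta$ in $L(\theta)$. By convexity, $\theta=\theta^{\rm LS}(L(\theta))$.

In step 3, $t$ is finite because $\beta-\theta\notin\mathcal C(\beta)$, and $t>1$ because $\beta$ is relatively interior. At the new point $\beta'$, some restriction $h$ with $h(\beta)\ne0$ vanishes. Thus $\dim L(\beta')<\dim L(\beta)$, and there are at most $d+1$ rounds.

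Step 1 is a convex quadratic program, which is exactly solvable in polynomial time (Kozlov et al., 1979). Its constraints have entries in $\{0,\pm1\}$, so every $\theta$ has polynomial bit size. Write $\beta=z/q$ and $\theta=y/r$ with integer $z,y,q,r$. Then
$$\beta'=\frac{h(y)z-h(z)y}{h(y)q-h(z)r},$$
so bit sizes grow only additively from round to round.

**A peeling inequality.** Let $p$ be a positive multiple of $P$, and let $\tilde J$ be linear and nonnegative on the initial cone. Suppose $p(\theta)+\tilde J(\theta)\ge1$ for every recorded $\theta$. We claim that every iterate $\beta$ satisfies
$$\sqrt{p(\beta)}+\tilde J(\beta)\ge1. \tag{4}$$

We argue backward from the last round. In each round put $a=\min\{p(\theta),1\}$, so that $\tilde J(\theta)\ge1-a$. In the last round, $\beta-\theta$ lies in the cone. Hence $\tilde J(\beta)\ge1-a$, and $\sqrt{p(\beta)}\ge\sqrt{p(\theta)}\ge a$.

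In an earlier round, $\beta=(1-\gamma)\theta+\gamma\beta'$ with $\gamma=1/t\in(0,1)$. Put $b=\min\{\sqrt{p(\beta')},1\}$. By induction $\tilde J(\beta')\ge1-b$, and so
$$\tilde J(\beta)\ge1-(1-\gamma)a-\gamma b.$$
Optimality of $\theta$ on the cone gives $(\theta-\theta^*)^\top\Sigma(\beta'-\theta^*)\ge P(\theta)$. Expanding $p(\beta)$ and using $a,b\in[0,1]$,
$$p(\beta)\ge(1-\gamma)^2a+2\gamma(1-\gamma)a+\gamma^2b^2\ge\big((1-\gamma)a+\gamma b\big)^2 .$$
These two displays prove (4).

**Conclusion.** Let $\beta$ be the input, and take $J$ from Lemma A.2. Let $f^2$ be the smallest recorded value of $F$. We may assume $f>0$. Set $p=P/f^2$ and $\tilde J=J/\sqrt f$.

Every recorded fit satisfies $p+\tilde J^4\ge F/f^2\ge1$, and therefore $p+\tilde J\ge1$. Let $u=\min\{\tilde J(\beta),1\}$. Then (4) gives $P(\beta)\ge f^2(1-u)^2$, and Lemma A.2 gives $Q(\beta)\ge fu^2/\Lambda_G$. Hence $F(\beta)\ge f^2/\phi(\Lambda_G)$. ∎

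*Proof of Remark 1.* Diagonality was used only in Lemma A.2. Order the support of $\beta$ as one nonincreasing chain, relabeled $1,\dots,n$, and redefine $s_j=Q(\mathbf 1_{[j]})$. The proof that $\|\theta\|_K\le J(\theta)$ is unchanged. Since $K$ has nonnegative entries,
$$Q(\beta)\ge\sum_j\beta_j^2\Big(K_{jj}+2\sum_{l<j}K_{jl}\Big)=\sum_j\beta_j^2(s_j-s_{j-1}).$$
Cauchy–Schwarz and (2), with $s_j-s_{j-1}$ in place of $k_{i_j}$, give $J(\beta)^2\le(1+\frac14\ln(s_n/s_1))Q(\beta)$. ∎

### C.2 Proof of Theorem 4

Subset Sum asks whether some subset of the positive integers $c_1,\dots,c_m$ sums to a target $t>0$. It is NP-complete. Padding with integers larger than $t$ lets us assume that $m$ is large. Fix an integer $r\ge2$ and set
$$n=2m^r,\qquad M=t+\sum_lc_l,\qquad q=2M+1,\qquad \Omega=4Mn^2q^n+1 .$$

**Loadings.** Let $\xi^0\in\mathbb R^n$ list the numbers $\pm(\sqrt j-\sqrt{j-1})$ for $j\le n/2$. Define $\xi_j=(\lfloor n\xi_j^0\rfloor+q^{-j})/n$, so that $|\xi_j-\xi_j^0|\le1/n$. By (2) and (3),
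$$\|\xi\|_2^2=\tfrac12\ln n+O(1),\qquad |\xi(I)|\le(1+n^{-1/2})\sqrt{|I|}\quad\text{for }I\subseteq[n].$$

Suppose $\sum_jz_j\xi_j=0$ for integers $|z_j|\le M$. Then $\sum_jz_jq^{-j}$ is an integer of absolute value below $\frac12$, so it is zero. Uniqueness of balanced base-$q$ expansions gives $z=0$. We refer to this property as the *independence* of $\xi$.

**The instance.** For each $j\in[n]$, create a *core* $Z_j$ of $m^2$ features and $m$ *item* features $(j,l)$. Thus $d=n(m^2+m)$. Use the design of Lemma A.1 with the following data:

- $W$ consists of the vectors that are constant on each core.
- On $Z_j$, set $x_i=\xi_j/m$ and $g_i=-\Omega^jt/m^2$.
- On the item $i=(j,l)$, set $x_i=0$ and $g_i=\Omega^jc_l$.

If $S$ consists of the cores indexed by $I$ and some items, then
$$x(S)=m\,\xi(I),\qquad g(S)=\sum_j\Omega^ju_j,\qquad u_j=\sum_{l:(j,l)\in S}c_l-t\,\mathbf 1\{j\in I\}.$$
Each $u_j$ is an integer with $|u_j|\le M$.

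**Yes instances.** Let $S_j$ consist of $Z_j$ and the items $(j,l)$ with $l$ in a fixed solution. The pattern $L$ with groups $S_1,\dots,S_n$ lies in $W$ and is orthogonal to $g$. Case (c) of Lemma A.1 applies, with
$$Q(v)=\Big(\sum_jx(S_j)^2/|S_j|\Big)^{-1}\le(1+1/m)/\|\xi\|_2^2 .$$
For small $\varepsilon$, this pattern has $F<f_{\rm yes}:=(1+1/m)^3/\|\xi\|_2^4$.

**No instances.** Consider a pattern $L$ in case (c). The space $L\cap W$ is spanned by indicators of disjoint sets, each consisting of whole cores and items.

Suppose two of these sets, $S$ and $S'$, contain cores, indexed by $I$ and $I'$. Then $\xi(I')\mathbf 1_S-\xi(I)\mathbf 1_{S'}$ lies in $L\cap V$, so it is orthogonal to $g$:
$$\sum_j\Omega^j\big(\xi(I')u_j-\xi(I)u_j'\big)=0 .$$
After multiplication by $nq^n$, each bracket is an integer of absolute value at most $2Mn^2q^n<\Omega/2$. So every bracket vanishes. Independence of $\xi$ then gives $u_j=0$ for all $j$. For $j\in I$, this is a solution of the Subset Sum instance, a contradiction.

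Hence exactly one set $S$ contains cores, and $v$ equals $1/x(S)$ on it. This gives
$$Q(v)\ge|I|/\xi(I)^2\ge(1+n^{-1/2})^{-2}.$$
Together with cases (a) and (b), every pattern has $F>f_{\rm no}:=(1+1/m)^{-4}$ for small $\varepsilon$.

**Choice of $\varepsilon$.** A pattern with $0/1$ basis matrix $U$ has fit $U(U^\top\Sigma U)^{-1}U^\top\Sigma\theta^*$. By Cramer's rule, $F-f_{\rm yes}$ and $F-f_{\rm no}$ at this fit are ratios of integer polynomials in $\varepsilon$. Their coefficients have at most $N$ bits, where $N$ is polynomial in the input size and independent of the pattern.

By Cauchy's root bound, a nonzero polynomial of this kind has no root in $(0,2^{-N-1}]$. The inequalities above therefore hold at $\varepsilon=2^{-N-1}$, and the reduction takes polynomial time. Finally, as $m\to\infty$,
$$\frac{f_{\rm no}}{f_{\rm yes}}=\Big(\frac14+o(1)\Big)\Big(\frac r{r+2}\Big)^2\ln^2d .$$
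Choosing $r$ large in terms of $\delta$ completes the proof. ∎

## D Theoretical Details and Proofs for Section 6

### D.1 Proof of Theorem 5

If $\beta=0$, take $L=\{0\}$. Otherwise take $J$ from Lemma A.2 and set $\tau=2J(\beta)>0$. The set $D=\{\theta\in\mathcal C(\beta):J(\theta)\le\tau\}$ is a bounded polytope. Define
$$\Psi(\theta)=\|\theta-\beta\|_\Sigma^2+\lambda\big(2\tau J(\theta)-Q(\theta)\big).$$
On $D$ we have $Q\le J^2\le\tau J$, so
$$\Psi(\theta)\ge\|\theta-\beta\|_\Sigma^2+\lambda\tau J(\theta)\ge\|\theta-\beta\|_\Sigma^2+\lambda Q(\theta). \tag{5}$$
Also $\Psi(\beta)=\lambda(\tau^2-Q(\beta))<\lambda\tau^2$. By (5), every $\theta\in D$ with $\Psi(\theta)\le\Psi(\beta)$ has $J(\theta)<\tau$.

Start at $\theta=\beta$. Suppose some $u\in L(\theta)$ has $u^\top(\Sigma-\lambda K)u<0$. Then $\Psi$ is concave on the segment $(\theta+\mathbb Ru)\cap\mathcal C(\theta)\cap D$. Move to an endpoint at which $\Psi$ is no larger. The constraint $J\le\tau$ is slack there, so a new restriction vanishes and $\dim L(\theta)$ decreases.

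After at most $d$ moves, no such $u$ exists, and $L=L(\theta)$ has the first property. The second follows from (5) and $\Psi(\theta)<\lambda\tau^2\le4\Lambda_G\lambda Q(\beta)$. ∎

### D.2 Proof of Corollary 2

Let $e=\mathbf X^\top\zeta/n$ and $\Delta=e^\top\Sigma_\lambda^{-1}e$. Completing the square gives $\Phi_\lambda(\hat\beta)=\min\Phi_\lambda+\Delta$. Also $\mathbb E\Delta=\sigma^2d_\lambda/n$.

Let $L$ and $\theta$ come from Theorem 5. By the triangle inequality and Cauchy–Schwarz,
$$\Phi_\lambda(\theta)\le\Big(\sqrt{P(\hat\beta)}+2\sqrt{\Lambda_G\lambda Q(\hat\beta)}\Big)^2\le(1+4\Lambda_G)\,\Phi_\lambda(\hat\beta).$$

Since $\Sigma$ is positive definite on $L$, we can write $\hat\theta=\theta^{\rm LS}(L)+z$, where $z\in L$ satisfies $u^\top\Sigma z=u^\top e$ for all $u\in L$. On $L$ we have $\|\cdot\|_{\Sigma_\lambda}^2\le2\|\cdot\|_\Sigma^2$. Therefore
$$\|z\|_\Sigma^2=z^\top e\le\sqrt{2\Delta}\,\|z\|_\Sigma,$$
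so $\|z\|_\Sigma^2\le2\Delta$. This bound holds however $L$ depends on the noise.

The Pythagorean identity gives $P(\hat\theta)\le P(\theta)+2\Delta$ and $\|\theta^{\rm LS}(L)-\theta\|_\Sigma^2\le P(\theta)$. Using the conditioning of $L$ again,
$$\lambda Q(\hat\theta)\le3\big(\lambda Q(\theta)+\|\theta^{\rm LS}(L)-\theta\|_\Sigma^2+\|z\|_\Sigma^2\big)\le3\big(\Phi_\lambda(\theta)+2\Delta\big).$$
Since $\Delta\le\Phi_\lambda(\hat\beta)$ and $\Lambda_G\ge1$,
$$\Phi_\lambda(\hat\theta)\le4\big(\Phi_\lambda(\theta)+2\Delta\big)\le4(3+4\Lambda_G)\Phi_\lambda(\hat\beta)\le28\Lambda_G\Phi_\lambda(\hat\beta).$$

Now let $\lambda=\sqrt{F^\star}$. Evaluating at a minimizer of $F$ gives $\min\Phi_\lambda\le2F^\star$. By Markov's inequality, $\Delta\le F^\star$ with probability at least $1-\delta$. On this event, $\Phi_\lambda(\hat\theta)\le84\Lambda_GF^\star$. The last claim follows from $F\le\Phi_\lambda+\Phi_\lambda^2/\lambda^2$. ∎
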